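# The Limits of Adaptive Regularization with an Unsquared Lipschitz Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroskedastic adaptive regularization (HAR) penalizes the derivative of a classifier more strongly on rare and noisy examples. Its strengths are derived for a squared penalty, but the algorithm takes a square root of that penalty. We ask how much any choice of strengths can gain after this change. We study the one-dimensional logistic model with a $C^1$ logit $f^\star$ that has finitely many critical points. The inputs are evenly spread within finitely many intervals, which may be arbitrarily imbalanced. As the rarest group grows, every choice of strengths that is independent of the training labels has balanced mean squared error at least $(0.416-o(1))\int (|f^{\star\prime}|/(nqI))^{2/3}$, where $q$ is the input density and $I$ is the label variance. This holds even if the strengths are chosen with knowledge of $f^\star$. A single uniform strength attains the same expression with constant $0.664\ldots$. Hence adaptivity gains less than a factor $1.6$, and we show that strengths that are constant on each group gain nothing to first order. We also prove a finite-sample lower bound of order $n^{-2/3}$ for total variation penalties on any label-independent weighted graph, provided the class probabilities are spread out.

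## 1 Introduction

When some parts of a dataset are rarer or noisier than others, it is natural to regularize them differently. Cao et al. (2021) make this quantitative for one-dimensional classification with the penalty $\int\rho(x)f'(x)^2dx$. They take $\rho$ constant on groups of inputs, balance bias against variance, and obtain $\rho\propto(qI)^{3/5}$. This corresponds to a per-example strength $\tau=I^{3/5}q^{-2/5}$.

Their algorithm, HAR, departs from this analysis in several ways. One is a square root, introduced for ease of tuning, which turns $f'(x)^2$ into $|f'(x)|$. They do not expect their formula to remain optimal after these changes, and they report that its precise form matters little in practice. This leaves two questions. What are the best strengths for the unsquared penalty, and how much better are they than uniform ones?

Minimax lower bounds cannot answer the second question, because the best strengths may depend on the ground truth. A bias-variance expansion for a smooth profile $\rho$ cannot answer it either. There are $n-1$ free strengths, and they may oscillate at any scale. Their differences act as arbitrary shifts of the labels, and zero or very large strengths force or forbid breaks in the fit. We need a bound that holds for one fixed ground truth and all these choices at once.

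Our contributions are as follows. The first two concern the model of Section 2.2 and are asymptotic in the size of the rarest group.

(i) We prove a lower bound over all label-independent strengths. It has the right dependence on density, noise and slope, and its constant is within a factor $1.6$ of what uniform regularization attains.

(ii) For strengths that are constant on groups, we find the best constant exactly. The uniform rule and the HAR rule both attain it at every imbalance ratio.

(iii) We prove a finite-sample lower bound for a class of penalties that contains total variation on every weighted graph. If the class probability has a bounded density, the best rate in this class is $n^{-2/3}$ in every dimension.

## 2 Lower Bounds for Adaptive Regularization

### 2.1 Backgrounds

**The unsquared penalty.** Let $x_1<\dots<x_n$ lie in $[0,1]$, with labels $y_i\in\{0,1\}$. Given the values $f_i=f(x_i)$, the infimum of $\int\rho|f'|$ is $\sum_i\rho_i|f_{i+1}-f_i|$, where $\rho_i$ is the essential infimum of $\rho$ on $[x_i,x_{i+1}]$. Absorbing the overall scale into the strengths $\rho_i\ge0$, the objective is
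$$\sum_{i=1}^n\big[\log(1+e^{f_i})-y_if_i\big]+\sum_{i=1}^{n-1}\rho_i|f_{i+1}-f_i|.\tag{1}$$

**Optimality conditions.** The fitted probabilities of (1) are
$$\hat p=\arg\min_p\ \tfrac12\|y-p\|_2^2+\sum_i\rho_i|p_{i+1}-p_i|\ \in[0,1]^n$$
(Dümbgen & Kovac, 2009, Section 3.2). We take this as the definition, since it also covers infinite logits. Put $u_k=\sum_{i\le k}(\hat p_i-y_i)$. The subgradient conditions that characterize $\hat p$ (their Lemma 2.2) are
$$u_0=u_n=0,\qquad |u_k|\le\rho_k,\qquad u_k=\rho_k\operatorname{sign}(\hat p_{k+1}-\hat p_k)\ \text{ if }\hat p_{k+1}\ne\hat p_k.\tag{2}$$

**Isotonic regression.** Let $\operatorname{Iso}(z)$ be the Euclidean projection of $z\in\mathbb R^N$ onto the nondecreasing vectors. Its entries are the slopes of the greatest convex minorant of the partial sums of $z$. This gives the switch relation (Groeneboom, 1985):
$$\#\{i:\operatorname{Iso}(z)_i\le a\}\ \text{ minimizes }\ k\mapsto\sum_{i\le k}(z_i-a)\ \text{ over }0\le k\le N.\tag{3}$$
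The minimizer is unique unless $a$ is an entry of $\operatorname{Iso}(z)$.

**Two constants.** Let $W$ be a two-sided Brownian motion and let $\zeta=\arg\min_t\{W(t)+t^2\}$. The law of $\zeta$ is continuous and symmetric, with $\mathbb E\zeta^2\approx0.26356$ (Groeneboom & Wellner, 2001). Define
$$c_*=(9/125)^{1/3}\approx0.4160,\qquad c_0=4^{2/3}\,\mathbb E\zeta^2\approx0.6641.$$

### 2.2 Heteroskedastic and Imbalanced Classification in One Dimension

The inputs are fixed. The labels are independent with means $\eta_i=\eta(x_i)$, where $\eta=1/(1+e^{-f^\star})$. The noise level is $I=\eta(1-\eta)$. We assume the following.

**(A1)** The function $f^\star\in C^1[0,1]$ is fixed, and its derivative has finitely many zeros.

**(A2)** A fixed finite partition of $[0,1]$ into intervals $G_j$ of positive length defines the groups. Group $j$ has intensity $\nu_j=nq_j$, meaning that
$$\#\{i:x_i\in A\}=\nu_j|A|+o(\nu_j^{2/3})$$
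uniformly over intervals $A\subset G_j$. Limits are taken as $m=\min_j\nu_j\to\infty$.

Grids satisfy (A2). Uniform samples within each group satisfy it with probability tending to one, since their discrepancy is $O_P(\nu_j^{1/2})$. The imbalance ratios $\nu_j/m$ are unrestricted and may grow at any speed.

Fix $B>\|f^\star\|_\infty$ and let $\hat f_i$ be the logit of $\hat p_i$ clipped to $[-B,B]$, which keeps the expected error finite. We measure the balanced error of Cao et al. on the inputs:
$$\mathrm{MSE}(\rho)=\sum_j\frac1{\nu_j}\sum_{x_i\in G_j}\mathbb E\big(\hat f_i-f^\star(x_i)\big)^2.$$
We compare it with
$$\Psi=\sum_j\int_{G_j}\left(\frac{|f^{\star\prime}(x)|}{nq_jI(x)}\right)^{2/3}dx\ \asymp\ m^{-2/3}.$$
Our main result allows a separate strength between every two neighboring examples.

**Theorem 1.** *Assume (A1) and (A2). Then*
$$\inf_{\rho\in[0,\infty)^{n-1}}\mathrm{MSE}(\rho)\ \ge\ (c_*-o(1))\,\Psi .$$

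The infimum covers strengths that depend on the inputs and on $f^\star$. By conditioning, it also covers strengths learned from independent data. The proof is in Appendix B.

**Strengths that are constant on groups.** For the family in which Cao et al. optimize, the best constant can be identified.

**Theorem 2.** *Assume (A1) and (A2).*

*(a) Let $\rho_i=\lambda_j$ for $x_i\in G_j$, where the $\lambda_j$ are deterministic and $m^{1/3}\ll\lambda_j\ll\nu_jm^{-4/9}$. Then $\mathrm{MSE}(\rho)=(c_0+o(1))\Psi$.*

*(b) Let $\rho_i=\lambda_j$ for $x_i\in G_j$, where the $\lambda_j\ge0$ are arbitrary and may depend on the training labels. Then $\mathrm{MSE}(\rho)\ge(c_0-o(1))\Psi$. The same bound holds for $\rho_i=\lambda_jg(x_i)$, with deterministic $\lambda_j\ge0$ and a fixed nonnegative $g\in C^1[0,1]$.*

The proof is in Appendix C. The uniform choice $\rho_i\equiv\sqrt m$ satisfies (a), so
$$\limsup\ \frac{\mathrm{MSE}(\text{uniform})}{\inf_\rho\mathrm{MSE}(\rho)}\ \le\ \frac{c_0}{c_*}\ <\ 1.6 .$$
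This comparison concerns the total balanced error, which the rarest groups dominate.

### 2.3 General Penalties on High-dimensional Data

Call a proper closed convex penalty $\Omega$ on $\mathbb R^n$ *order-linear* if, on the set of vectors with any given ordering of coordinates (ties included), it is either affine or identically $+\infty$. Examples are:

- graph total variation $\sum_{i,l}\rho_{il}|p_i-p_l|$ with any weights $\rho_{il}\ge0$;
- the Lovász extension of any submodular function;
- order constraints, linear terms, and sums of all of these.

Let
$$p(y)=\arg\min_p\ \tfrac12\|y-p\|_2^2+\Omega(p).\tag{4}$$
For graph total variation these are again the fitted probabilities under the logistic loss, because the subdifferential of the penalty depends only on the ordering.

**Theorem 3.** *Let $y_1,\dots,y_n$ be independent, with means $\eta_i$ and variances $v_i>0$. Suppose that they are all Bernoulli, and set $\kappa=1$, or that they are all Gaussian, and set $\kappa=\max_iv_i$. Suppose that every closed interval of length $t\ge0$ contains at most $M(t+w)$ of the means. Put $\bar v=\frac1n\sum_iv_i$. Then every deterministic order-linear penalty satisfies*
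$$\Big(\tfrac1n\,\mathbb E\|p(y)-\eta\|_2^2\Big)^{1/2}\ \ge\ \sqrt{c_*\bar v}\ \kappa^{-1/6}M^{-1/3}-w .$$

For Gaussian regression with $\eta_i=i/n$ and unit variance, the mean squared error is therefore at least $(c_*-o(1))n^{-2/3}$ on every graph.

For classification, let the inputs be i.i.d. in any space, and let $\eta(X)$ have a density bounded by $L$. We may then take $M=nL$ and $w=O_P(n^{-1/2})$, so no order-linear penalty beats $n^{-2/3}$. This applies even to a linear logit with Gaussian inputs. Constraining $p$ to follow the true order of the $\eta_i$ attains $O(n^{-2/3})$ (Zhang, 2002), so the rate is exact for this class.

**Idea of the proofs.** When one label is perturbed, the change is shared equally among the examples that have the same fitted value. Therefore, for every smooth $\Phi$,
$$\frac{\partial}{\partial y_i}\sum_l\Phi(p_l)=\Phi'(p_i).$$
The penalty does not appear in this identity. If the fit is accurate, then $\Phi'(p_i)\approx\Phi'(\eta_i)$, and the histogram of fitted values must correlate with the label noise by a known amount. This forces the fit to fluctuate. The two requirements are compatible only at error $n^{-2/3}$ or above.

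## 3 Examples

**Baselines.** The strengths $\lambda_j=b_j\sqrt m\,(\nu_j/m)^\gamma$ satisfy Theorem 2(a) for any fixed $b_j>0$ and $\gamma\in[0,1]$. With this scaling we obtain the first three rows below.

| Strengths | Asymptotic value of $\mathrm{MSE}/\Psi$ |
|---|---|
| Uniform in space ($\gamma=0$) | $c_0$ |
| Uniform per example, the Unif-reg baseline ($\gamma=1$) | $c_0$ |
| HAR with group noise levels $I_j$ ($\gamma=3/5$, $b_j=I_j^{3/5}$) | $c_0$ |
| Best groupwise strengths in hindsight | $c_0$ |
| Best label-independent strengths | between $c_*$ and $c_0$ |

This agrees with the insensitivity to the form of $\tau$ that Cao et al. observe.

**Theorem 1 needs a restriction on label dependence.** Take one group and $\eta'>0$. Put
$$s_k=\sum_{i\le k}(\eta_i-y_i),\qquad \Lambda=3\max_k|s_k|,\qquad \rho_k=\Lambda+s_k.$$
Define $\alpha,\beta$ by $\sum_i(\alpha-\eta_i)_+=\Lambda$ and $\sum_i(\eta_i-\beta)_+=\Lambda+s_n$. Since $\Lambda=O_P(\sqrt n)$, these levels are within $O_P(n^{-1/4})$ of $\eta(0)$ and $\eta(1)$.

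When $\alpha<\beta$, let $p$ be $\eta$ clipped to $[\alpha,\beta]$. The partial sums of $p-\eta$ lie in $[-|s_n|,\Lambda]$, equal $\Lambda$ at every jump of $p$, and end at $-s_n$. Hence $p$ satisfies (2). Its average squared error is $O_P(n^{-3/4})$. Strengths that see both the labels and the truth can thus cancel the noise.

## 4 Related Work

**Adaptive squared penalties.** The analysis of Cao et al. (2021) builds on Wang et al. (2013), who expand the error of smoothing splines with a smooth strength profile. For the squared first derivative, the rate at interior points is $n^{-4/5}$. Theorem 1 shows that label-independent strengths cannot recover this rate after the square root.

**Total variation with one strength.** Mammen & van de Geer (1997) obtain the rate $n^{-2/3}$, study pointwise limits, and relate the fit to isotonic regression. Dümbgen & Kovac (2009) extend this relation to binary responses, on stretches where the strength is constant. The constant $c_0$ is the one known for monotone estimation (Brunk, 1970; Durot, 2007). Theorem 2(a) applies these ideas under unbounded imbalance and serves as our benchmark. Its moment bounds use the window argument of Chatterjee (2024). Recent work gives pointwise formulas on graphs (Chatterjee & Ghoshal, 2026) and limit laws for piecewise constant signals (arXiv:2612.47023).

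**Total variation with varying strengths.** Davies & Kovac (2001) and Dümbgen & Kovac (2009) select local strengths from the data. Hintermüller et al. (2017) show that weights tailored to the noise can recover certain signals exactly, and our example in Section 3 is in that spirit. The lower bounds we know either hold in the worst case over a class (Donoho & Johnstone, 1998) or concern unweighted total variation at particular signals (Guntuboyina et al., 2020). We are not aware of an earlier bound for a fixed signal that holds over all weights.

**Tools.** The block-averaging derivative in Lemma 1 is familiar from degrees-of-freedom calculations (Meyer & Woodroofe, 2000; Tibshirani & Taylor, 2012) and from the level-set structure of submodular penalties (Bach, 2011). We combine it with the identity of Stein (1981). Our test function is the kernel of Epanechnikov (1969).

## 5 Conclusion

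In the one-dimensional model with an unsquared penalty, one strength already gives the best attainable dependence of the balanced error on density and noise. Asymptotically, groupwise strengths cannot improve on it, and arbitrary label-independent strengths gain less than a factor $1.6$.

We have not determined the best constant in $[c_*,c_0]$. Our results also isolate only one of HAR's modifications. They do not model the network, the evaluation of derivatives only at training points, the use of the derivative of the loss, or groups defined by class labels. They therefore do not contradict HAR's empirical gains, but they suggest that an explanation should involve those features or finite-sample effects.

## A Proof of Theorem 3

Write $\xi_i=y_i-\eta_i$. For a vector $p$, define the error in the size of its level sets by
$$D_p(a)=\#\{l:p_l>a\}-\#\{l:\eta_l>a\}.$$

**Lemma 1.** *Let $\Omega$ be order-linear, and vary $y_i$ in (4) with the other coordinates fixed. Then $p$ is Lipschitz in $y_i$. For almost every $y_i$,*
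$$\partial p/\partial y_i=\mathbf 1_\Gamma/|\Gamma|,\qquad\text{where }\Gamma=\{l:p_l=p_i\}.$$
*In particular, raising $y_i$ by $t$ changes the coordinates of $p$ by nonnegative amounts that sum to $t$, and $\|p(y)-p(y')\|_1\le\|y-y'\|_1$.*

*Proof.* Proximal maps are 1-Lipschitz. Let $\Gamma'$ be a maximal set of coordinates on which $p$ takes one value. A small change in this common value preserves the ordering. By first-order optimality, the value equals $(\sum_{l\in\Gamma'}y_l-c)/|\Gamma'|$, where $c$ depends only on $\Gamma'$ and the ordering.

There are finitely many orderings. Thus almost every $y_i$ is both a point of differentiability and a limit of other values with the same ordering. Differentiating along those values gives the formula. The last claims follow by integrating it, one coordinate at a time. ∎

**Lemma 2.** *We have $\int|D_p-D_{p'}|\le\|p-p'\|_1$. If every closed interval of length $t$ contains at most $M(t+w)$ means, then*
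$$\int D_p^2\le M\big(\|p-\eta\|_2^2+2w\|p-\eta\|_1\big).$$

*Proof.* The first claim holds coordinate by coordinate. For the second, fix $a$. There are at least $|D_p(a)|$ indices $l$ with $a$ between $\eta_l$ and $p_l$, and with all these $\eta_l$ on the same side of $a$. The $k$-th closest of them has $|\eta_l-a|\ge k/M-w$. Hence
$$\sum_l|\eta_l-a|\,\mathbf 1\{a\text{ between }\eta_l\text{ and }p_l\}\ \ge\ \frac{D_p(a)^2}{2M}-w|D_p(a)|.$$
The left side integrates to $\frac12\|p-\eta\|_2^2$, and $\int|D_p|\le\|p-\eta\|_1$. ∎

For $h>0$ and a set $H$ of indices, put
$$\phi_i(a)=\big(1-(a-\eta_i)^2/h^2\big)_+,\qquad Z(a)=\sum_{i\in H}\xi_i\phi_i(a).$$
By independence,
$$\mathbb E\int Z^2=\tfrac{16}{15}\,h\sum_{i\in H}v_i.\tag{5}$$
Let $p_i^{(t)}$ be the $i$-th coordinate of (4) when $y_i$ is replaced by $t$.

**Lemma 3.** *For a deterministic order-linear penalty and Bernoulli labels,*
$$\mathbb E\int ZD_{p(y)}=\sum_{i\in H}v_i\int_0^1\mathbb E\,\phi_i\big(p_i^{(t)}\big)\,dt.$$
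*For Gaussian labels, the right side is replaced by $\sum_{i\in H}v_i\,\mathbb E\phi_i(p_i)$.*

*Proof.* Let $\Phi_i$ be a primitive of $\phi_i$, and put
$$F_i(y)=\int\phi_iD_{p(y)}=\sum_l\big[\Phi_i(p_l)-\Phi_i(\eta_l)\big].$$
This function is bounded and Lipschitz. By Lemma 1, $\partial F_i/\partial y_i=\phi_i(p_i)$ for almost every $y_i$. For Bernoulli labels,
$$\mathbb E\,\xi_iF_i=v_i\,\mathbb E\big[F_i|_{y_i=1}-F_i|_{y_i=0}\big].$$
For Gaussian labels, integration by parts gives $\mathbb E\,\xi_iF_i=v_i\,\mathbb E\,\partial F_i/\partial y_i$. Sum over $i\in H$. ∎

*Proof of Theorem 3.* Let $\mathcal E=\frac1n\mathbb E\|p-\eta\|_2^2$, and let $H$ contain all indices. In the Bernoulli case, $p_i^{(t)}$ lies between $p_i^{(0)}$ and $p_i^{(1)}$, and $v_i\le\min(\eta_i,1-\eta_i)$. Therefore
$$v_i\,\mathbb E(p_i^{(t)}-\eta_i)^2\le\mathbb E(p_i-\eta_i)^2.$$
In both cases, the right side in Lemma 3 is thus at least $n(\bar v-\kappa\mathcal E/h^2)$. Bound the left side using Cauchy–Schwarz, (5) and Lemma 2. This gives
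$$\bar v-\kappa\mathcal E/h^2\le\Big(\tfrac{16}{15}\,h\bar vM\big(\mathcal E+2w\sqrt{\mathcal E}\big)\Big)^{1/2}.$$
In particular $\mathcal E>0$. Taking $h^2=5\kappa\mathcal E/\bar v$ yields
$$c_*^{3/2}\,\bar v^{3/2}\kappa^{-1/2}M^{-1}\le\mathcal E^{3/2}+2w\mathcal E\le(\sqrt{\mathcal E}+w)^3.\qquad∎$$

## B Proof of Theorem 1

To obtain the local dependence on $I$ and $f^{\star\prime}$ with the constant $c_*$, we compare the fit on a short interval with an isotonic regression of shifted labels. Below, $c$ and $C$ denote positive constants that do not depend on the sample size or the strengths. Clipping and $\hat p_i\in[0,1]$ give
$$c|\hat p_i-\eta_i|\le|\hat f_i-f^\star(x_i)|\le C|\hat p_i-\eta_i|.\tag{6}$$

Fix a group $G_j$ and write $\nu=\nu_j$. Let $J$ be a compact interval in its interior on which $\eta'>0$. The case $\eta'<0$ follows by replacing $y$ with $1-y$. Renumber the inputs in $J$ as $1,\dots,N$, so that $N\sim\nu|J|$, and restrict all vectors to these indices. We use the following notation:

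- $s=\min_J\eta'$, $I_-=\min_JI$ and $I_+=\max_JI$;
- $R_J=\sum_{i=1}^N\mathbb E(\hat f_i-f^\star(x_i))^2$;
- $\eta(J)=[\alpha,\beta]$, and $A=[\alpha+\epsilon,\beta-\epsilon]$ for a small fixed $\epsilon>0$;
- $\pi$ is coordinatewise clipping to $A$.

By (A2), Lemma 2 applies with $M=\nu/s$ and $w=o(\nu^{-1/3})$. Define
$$\tilde p=\operatorname{Iso}\big((y_i+\rho_i-\rho_{i-1})_{i=1}^N\big).$$

**Lemma 4.** *Let the strengths be arbitrary, possibly label-dependent, and suppose that $R_J=O(\nu^{1/3})$. There is a random vector $p^\circ$ with*
$$\mathbb E\|p^\circ-\eta\|_2^2\le(I_++\epsilon)^2R_J,\qquad \mathbb E\|\pi(\tilde p)-\pi(p^\circ)\|_1=O(\nu^{1/3}).$$
*Consequently $\mathbb E\int_A|D_{\tilde p}-D_{p^\circ}|=O(\nu^{1/3})$.*

*Proof.* Let $p_i^\flat=\hat p_i$ if $|\hat p_i-\eta_i|\le\epsilon$, and let $p_i^\flat=\eta_i$ otherwise. For small $\epsilon$, the logit is not clipped in the first case. The mean value theorem then gives
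$$|p_i^\flat-\eta_i|\le(I_++\epsilon)|\hat f_i-f^\star(x_i)|.$$
Set $p^\circ=\operatorname{Iso}(p^\flat)$. Since $\eta$ is nondecreasing, projection does not increase the distance to it. This proves the first bound.

Let $\bar p=\operatorname{Iso}(\hat p)$. Lemma 1, applied to $\operatorname{Iso}$, gives
$$\|\bar p-p^\circ\|_1\le\|\hat p-p^\flat\|_1\le\|\hat p-\eta\|_2^2/\epsilon.$$
By (6), this has expectation $O(\nu^{1/3})$. It remains to compare $\bar p$ with $\tilde p$.

Suppose that $\bar p_1<\alpha+\epsilon$ and $\bar p_N>\beta-\epsilon$. Take $a\in A$ that is an entry of neither $\bar p$ nor $\tilde p$. By (3), $V=\#\{i:\bar p_i\le a\}$ is the unique minimizer of
$$\sum_{i\le k}(\hat p_i-a)=\sum_{i\le k}(y_i-a)+u_k-u_0,$$
where $u$ is renumbered along with the inputs. As $0<V<N$, we have $\hat p_V<a<\hat p_{V+1}$. By (2), $u_V=\rho_V$, while $u_k\le\rho_k$ for all $k$. So $V$ also minimizes $\sum_{i\le k}(y_i-a)+\rho_k$, and (3) gives $V=\#\{i:\tilde p_i\le a\}$. Both vectors are nondecreasing, so $\pi(\bar p)=\pi(\tilde p)$.

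If the supposition fails, monotonicity forces $|\bar p_i-\eta_i|\ge\epsilon/2$ on a fixed fraction of the indices. Since $\mathbb E\|\bar p-\eta\|_2^2=O(\nu^{1/3})$, this event has probability $O(\nu^{-2/3})$. It contributes $O(N\nu^{-2/3})=O(\nu^{1/3})$ to the expected $\ell_1$ distance.

The final claim follows from Lemma 2, because $D_p=D_{\pi(p)}$ in the interior of $A$. ∎

*Proof of Theorem 1.* It suffices to treat an arbitrary sequence of deterministic strengths. We first show that
$$r_J:=\liminf\nu^{-1/3}R_J\ \ge\ c_*\,|J|\,s^{2/3}I_-^{5/3}I_+^{-3}.\tag{7}$$
Assume $r_J<\infty$, and pass to a subsequence that attains it. Put $r_\epsilon=(I_++\epsilon)^2(r_J+\epsilon)/|J|$. By Lemma 4, eventually
$$\mathbb E\|p^\circ-\eta\|_2^2\le N\nu^{-2/3}r_\epsilon.$$

The map $y\mapsto\tilde p$ has the form (4), with an order constraint plus a linear term as the penalty. We apply Lemma 3 to it with
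$$h=b\nu^{-1/3},\qquad H=\{i:\eta_i\in[\alpha+2\epsilon,\beta-2\epsilon]\},$$
where $b>0$ is fixed. Eventually $|H|\ge(1-C\epsilon)N$, with $C$ independent of $\epsilon$. Also each $\phi_i$ with $i\in H$ is supported in the interior of $A$, so $\phi_i=\phi_i\circ\pi$.

**Step 1: one label has little influence.** Let $L=\lceil\sqrt\nu\rceil$ and fix $i\in H$, so that $i+L\le N$ for large $\nu$. Let $p^0$ and $p^1$ be the vector $\tilde p$ computed with $y_i=0$ and with $y_i=1$.

By Lemma 1, the entries of $p^1-p^0$ are nonnegative and sum to one. Some $l\in[i,i+L]$ therefore has $p_l^1-p_l^0\le1/L$, and $p_i^1\le p_l^1\le p^0_{i+L}+1/L$. Thus
$$d_i:=\pi(p_i^1)-\pi(p_i^0)\le 1/L+\pi(p^0_{i+L})-\pi(p_i^0).$$
The event $y_i=0$ is independent of $p^0$ and has probability at least $c$. Hence
$$\mathbb Ed_i\le1/L+C\,\mathbb E\big[\pi(\tilde p_{i+L})-\pi(\tilde p_i)\big].$$
Since $\pi(\tilde p)$ is nondecreasing with values in $[0,1]$, summation gives
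$$\sum_{i\in H}\mathbb Ed_i\le N/L+CL=O(\sqrt\nu).$$

**Step 2: a lower bound on the correlation.** Each $\phi_i$ is $(2/h)$-Lipschitz, and $|\pi(\tilde p_i^{(t)})-\pi(\tilde p_i)|\le d_i$ for $t\in[0,1]$. By Step 1 and Lemma 4, replacing $\tilde p_i^{(t)}$ with $p_i^\circ$ in Lemma 3 costs $O(\sqrt\nu/h)=o(N)$. Therefore
$$\mathbb E\int ZD_{\tilde p}\ \ge\ N\big[(1-C\epsilon)I_--I_+r_\epsilon/b^2\big]-o(N).$$

**Step 3: an upper bound on the correlation.** The process $Z$ vanishes outside $A$. Each $Z(a)$ is a sum of $O(\nu^{2/3})$ independent centered terms bounded by one. Hoeffding's inequality gives $\Pr(|Z(a)|>\sqrt\nu)\le2e^{-c\nu^{1/3}}$. Since $|Z|\le N$ and $|D_{\tilde p}-D_{p^\circ}|\le N$, Lemma 4 implies
$$\mathbb E\int|Z|\,|D_{\tilde p}-D_{p^\circ}|=O(\nu^{5/6})=o(N).$$
Applying Cauchy–Schwarz, (5) and Lemma 2 to $\mathbb E\int ZD_{p^\circ}$, we get
$$\mathbb E\int ZD_{\tilde p}\ \le\ N\big(\tfrac{16}{15}\,bI_+r_\epsilon/s\big)^{1/2}+o(N).$$

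**Step 4: conclusion.** Let $\nu\to\infty$ and then $\epsilon\to0$. With $r=I_+^2r_J/|J|$, we obtain for every $b>0$
$$I_--I_+r/b^2\le\big(\tfrac{16}{15}\,bI_+r/s\big)^{1/2}.$$
So $r>0$. The choice $b^2=5I_+r/I_-$ gives $r^3\ge\frac9{125}s^2I_-^5I_+^{-3}$, which is (7).

Since $\eta'=If^{\star\prime}$, we have $|\eta'|^{2/3}I^{-4/3}=(|f^{\star\prime}|/I)^{2/3}$. Sum (7) over finitely many disjoint short intervals that nearly exhaust $G_j$. Convergence of Riemann sums gives
$$\liminf\ \nu_j^{-1/3}\sum_{x_i\in G_j}\mathbb E\big(\hat f_i-f^\star(x_i)\big)^2\ \ge\ c_*\int_{G_j}\big(|f^{\star\prime}|/I\big)^{2/3}.$$
Multiply by $\nu_j^{-2/3}$ and sum over the groups. ∎

## C Proof of Theorem 2

Both parts use the classical local limit behind isotonic regression. Let $x$ be an interior point of $G_j$ with $\eta'(x)>0$, and write $\nu=\nu_j$. Take indices $i$ with $x_i\to x$ and levels $a=\eta_i+(z+o(1))\nu^{-1/3}$, and put $S(k)=\sum_{l\le k}(y_l-a)$.

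By (A2), the input with index $i+\lfloor t\nu^{2/3}\rfloor$ is $x_i+(t+o(1))\nu^{-1/3}$, uniformly for $|t|\le K$. The functional central limit theorem therefore gives, on $[-K,K]$,
$$\nu^{-1/3}\big[S(i+\lfloor t\nu^{2/3}\rfloor)-S(i)\big]\ \Rightarrow\ \sqrt{I(x)}\,W(t)+\tfrac12\eta'(x)t^2-zt.\tag{8}$$
The limit has an almost surely unique minimizer $T_K$, so the rescaled minimizers over this window converge in law to $T_K$. Almost surely, $T_K$ equals the global minimizer $T$ for all large $K$. By Brownian scaling and stationarity of increments,
$$T\ \overset{d}{=}\ z/\eta'(x)+\big(4I(x)/\eta'(x)^2\big)^{1/3}\zeta.\tag{9}$$

### C.1 Part (b)

We argue group by group, with the notation of Appendix B. We may pass to a subsequence on which the summed squared error over $G_j$ has expectation $O(\nu^{1/3})$, since otherwise there is nothing to prove.

If the strengths are constant on $G_j$, then $\tilde p=\operatorname{Iso}(y)$ whatever their value. In that case set $\mu=0$ and $g=1$. Otherwise $g$ is not constant on $G_j$, and we pass to a subsequence with $\lambda_j\nu^{-2/3}\to\mu\in[0,\infty]$.

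Suppose first that $\mu<\infty$. Fix $a=\eta(x)\in A$, and let $i$ be the last index with $x_i\le x$. By (3), $|D_{\tilde p}(a)|=|V-i|$, where $V$ minimizes $S(k)+\rho_k$ over $0\le k\le N$. This criterion has the limit (8) with $z=-\mu g'(x)$. Either $V$ lies outside the window or it minimizes over the window. Hence
$$\liminf\ \mathbb E\min\big(\nu^{-2/3}|D_{\tilde p}(a)|,K\big)^2\ \ge\ \mathbb ET_K^2.$$
Integrate over $A$ with Fatou's lemma, replace $\tilde p$ by $p^\circ$ using Lemma 4, and apply Lemma 2. Then let $K\to\infty$, again with Fatou's lemma. Since $\mathbb E\zeta=0$, (9) yields
$$(I_++\epsilon)^2\liminf\nu^{-1/3}R_J\ \ge\ s\,\mathbb E\zeta^2\int_{J\cap\eta^{-1}(A)}\big(4I/\eta'^2\big)^{2/3}\eta'\,dx.$$
Let $\epsilon\to0$ and sum over short intervals as in Appendix B. This gives the constant $c_0$.

If $\mu=\infty$, choose $J$ on which neither $g'$ nor $\eta'$ vanishes. After division by $\lambda_j\nu^{-2/3}$, the rescaled criterion converges to $g'(x)t$. Its minimizer over the window therefore tends to an endpoint. The same argument gives the lower bound $s|A|K^2$ for every $K$, which contradicts $R_J=O(\nu^{1/3})$. ∎

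### C.2 Part (a)

Return to the original indices. Put $e_i=\hat p_i-\eta_i$, $\lambda_0=\min_j\lambda_j$ and $\delta=\max_j(\lambda_j/\nu_j)^{1/2}$. The assumptions give
$$1/\lambda_0\ll m^{-1/3}\ll\delta,\qquad\delta^3\ll m^{-2/3}.$$

**Noise averages.** Below, $Q$ ranges over integer intervals that contain $i$, and a bar denotes an average. By Hoeffding's lemma, $\exp(8\theta\sum_l(\xi_l-\theta))$ is a supermartingale as the sum extends in either direction from $i$. The maximal inequality gives, for $\theta,b>0$,
$$\Pr\Big(\exists Q:\ \sum_{l\in Q}\xi_l\ge\theta|Q|+b\Big)\le2e^{-4\theta b}.$$
Take $(\theta,b)=(z/2,zt/2)$ or $(z,\lambda_0)$, and integrate the tails in $z$. We get
$$\Big\|\max_{|Q|\ge t}(\bar\xi_Q)_+\Big\|_{L^4}\le \frac C{\sqrt t},\qquad\Big\|\max_Q\big(\bar\xi_Q-\lambda_0/|Q|\big)_+\Big\|_{L^4}\le\frac C{\lambda_0}.\tag{10}$$

**A window bound.** Take a window of consecutive indices that contains $i$ and is not all of $\{1,\dots,n\}$. Let $Q=[k,l]\ni i$ be the largest interval in the window on which $\hat p\ge\hat p_i$. Then
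$$e_i\le(\bar\eta_Q-\eta_i)+\bar\xi_Q+(u_l-u_{k-1})/|Q|.\tag{11}$$
Call the left end of $Q$ *blocked* if it is the left end of the window and $k>1$. Define a blocked right end in the same way, with $l<n$. By (2), each end contributes to $u_l-u_{k-1}$ as follows:

- a blocked end contributes at most the strength of the adjacent outer edge;
- an end with $k=1$ or $l=n$ contributes zero;
- any other end contributes minus the strength of the adjacent outer edge.

In particular, $u_l-u_{k-1}\le-\lambda_0$ if neither end is blocked.

*First window.* Use the inputs in $[x',x'']$, where $x_i-x'$ and $x''-x_i$ lie in $[\delta,4\delta]$. Choose $x'$ and $x''$, possibly outside $[0,1]$, at distance at least $\delta$ from all group endpoints. A blocked end in $G_j$ forces $|Q|\ge\nu_j\delta/2$, so it adds at most $2\delta$ to (11). By (10), and by symmetry for $-e_i$,
$$\|e_i\|_{L^4}\le C\big(\delta+(m\delta)^{-1/2}+1/\lambda_0\big)\le C\delta\qquad\text{for all }i.\tag{12}$$

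*Second window.* Let $\mathcal K$ be the finite set of group endpoints and zeros of $\eta'$. Suppose that $x_i\in G_j$ is at distance $d\ge\delta$ from $\mathcal K$, and that $\eta$ increases at $x_i$. Use the window
$$\big[\,i-\lfloor\nu_jd/2\rfloor,\ i+\lceil\nu_j^{2/3}\rceil\,\big].$$
For large $m$, this window and its two neighboring inputs lie within distance less than $d$ of $x_i$. So all the strengths involved equal $\lambda_j$, and $\bar\eta_Q-\eta_i\le C\nu_j^{-1/3}$.

If the left end is blocked, the last term of (11) is at most $4\delta^2/d$. If only the right end is blocked, that term is nonpositive. In both cases $|Q|\ge\nu_j^{2/3}$. By (10), and by symmetry for $-e_i$ and for decreasing $\eta$,
$$\|e_i\|_{L^4}\le C\big(\nu_j^{-1/3}+1/\lambda_0+\delta^2/d\big).\tag{13}$$

**Negligible contributions.** By (6) and (12), the inputs with $d<\delta$ contribute $O(\delta^3)$ to the MSE. The terms $\delta^4/d^2$ arising from (13) also contribute $O(\delta^3)$, by summation over dyadic ranges of $d$. So the inputs within a fixed distance $\epsilon$ of $\mathcal K$ contribute at most $(C\epsilon+o(1))m^{-2/3}$.

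Pass to a subsequence on which each $\nu_j/m$ converges in $[1,\infty]$. Groups with an infinite limit contribute $o(m^{-2/3})$ to both the MSE and $\Psi$. For the remaining inputs, $\nu=\nu_j\asymp m$, and $\nu^{1/3}e_i$ is bounded in $L^4$.

**The limit at the remaining inputs.** Let $x_i\to x\notin\mathcal K$, with $\eta'(x)>0$, and put $a=\eta_i+z\nu^{-1/3}$. Consider the window $|k-i|\le K\nu^{2/3}$ for large fixed $K$. By (13), with probability $1-O(K^{-4})-o(1)$, the fit is below $a$ at the left end and above $a$ at the right end.

On this event the window contains an upward jump, at which $u=\lambda_j$. The increments of $u$ are $e_k-\xi_k$, so its oscillation over the window is $O_P(\nu^{1/3})=o_P(\lambda_j)$. By (2), the window contains no downward jump, except with probability $o(1)$.

Let $V$ be the last index in the window with $\hat p_V\le a$. It minimizes $\sum_{l\le k}(\hat p_l-a)=S(k)+u_k$ over the window. Since $u_V=\lambda_j\ge u_k$, it also minimizes $S$ there. Moreover, $\hat p_i>a$ exactly when $V<i$. Apply (8) and let $K\to\infty$ to get
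$$\Pr(\nu^{1/3}e_i>z)\to\Pr(T<0).$$
By (9) and the symmetry of $\zeta$, this means that $\nu^{1/3}e_i\Rightarrow(4I(x)\eta'(x))^{1/3}\zeta$.

The logit has derivative $1/I(x)$ at $\eta(x)$. The delta method and the $L^4$ bound now give
$$\nu^{2/3}\,\mathbb E\big(\hat f_i-f^\star(x_i)\big)^2\to c_0\big(|f^{\star\prime}(x)|/I(x)\big)^{2/3}.$$
The case $\eta'(x)<0$ is symmetric. The sequence $x_i\to x$ was arbitrary, so the convergence is uniform at distance at least $\epsilon$ from $\mathcal K$. Sum over these inputs using (A2), and let $\epsilon\to0$. ∎
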